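# On the accuracy attainable by Horner's rule in the monomial basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for the actual error of Horner's rule that holds for every choice of coefficients. The arithmetic is binary with unit roundoff $u$. Products and sums are rounded separately to nearest even, and there is no overflow or underflow. For each $r\in[1/2,1)$ there is a constant $c>0$, not explicit, with the following property. If $(N+1)u\le c$, then the computed values of $\sum_{k=0}^N a_kx^k$ differ from any real Lipschitz function $F$, somewhere on $[-1,1]$, by at least $cu\max_k|a_k|r^k-u\|F\|_{\rm Lip}$. Up to the Lipschitz term and a factor subexponential in $N$, this matches the extra error $u\|a\|_2$ in Shen and Serkh's analysis of interpolation in the monomial basis. We draw two consequences as $u\to0$, for degrees below $1/(u\log_2(1/u))$. A Lipschitz function that can be evaluated with error $O(u)$ must be analytic in the unit disk, and the smallest attainable error for Runge's function is $u^{0.2513\ldots+o(1)}$.

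## 1 Introduction

The simplest way to evaluate a function $F:[-1,1]\to\mathbb R$ on a computer is to store a polynomial approximation $P(x)=\sum_{k=0}^Na_kx^k$ and apply Horner's rule. Shen and Serkh [12] showed that the coefficients can be obtained from a Vandermonde system, despite its ill-conditioning. They assume good interpolation points, a backward stable solver, and roughly that $(1+\sqrt2)^N\le1/u$, where $u$ is the unit roundoff. Their Theorem 2.2 and Remark 2.1 then bound the total error, up to polynomial factors in $N$, by

$$\|F-P_N\|_{L^\infty([-1,1])}+u\|a\|_2. \tag{1}$$

Here $P_N$ is the exact interpolant and $a$ is the computed coefficient vector. In their experiments, convergence stops at about the level of the second term.

Is that term unavoidable? It is if rounding errors are modeled as arbitrary or independent perturbations. Actual rounding errors, however, are determined by the argument and the coefficients, and they can cancel systematically.

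For example, let $1/2<x<1$ and consider the iteration $v\mapsto1+2xv$, which is Horner's recurrence for $a_k=2^k$ after rescaling. In exact arithmetic it multiplies the distance to its fixed point $v_*$ by $2x>1$. Now round each iterate to a uniform grid, and start from the grid point $v$ nearest to $v_*$. Since $1+2xv-v=(2x-1)(v-v_*)$, the next iterate rounds back to $v$, and the error never grows. One might therefore hope that a better solver, a higher degree, or a search over floating-point coefficients could defeat the second term of (1).

We show that little can be gained in this way. Let $H(x)$ be the value computed by Horner's rule in the arithmetic specified in Section 2. Let $\varepsilon$ be the supremum of $|F(x)-H(x)|$ over floating-point $x\in[-1,1]$, and let $\|F\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $F$. For each $r\in[1/2,1)$ there is $c=c(r)>0$ such that

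$$\varepsilon\ \ge\ c\,u\max_{0\le k\le N}|a_k|r^k-u\|F\|_{\rm Lip}\qquad\text{whenever }(N+1)u\le c. \tag{2}$$

The maximum is at least $r^N\|a\|_2/\sqrt{N+1}$, and $r$ may be arbitrarily close to 1. Thus (2) is a converse to the second term of (1), for each individual function and coefficient vector. The coefficients may depend on the precision, and the degree may be exponential in the number of bits. The constant we obtain is extremely small, so the result describes high precision and gives no numerical guarantee for a fixed format.

Section 2 proves (2). Section 3 shows that the rate $1+\sqrt2$ is sharp and determines the accuracy attainable for particular functions. Section 4 reviews earlier work and lists what remains open.

## 2 Horner's rule in floating-point arithmetic

We first show that rounding errors cannot cancel where the partial sums of $P$ grow quickly, unless an approximate integer relation holds (Lemma 2.2). We then show that such cancellation would force long gaps after the peaks of the sequence $|a_k|y^k$ (Lemmas 2.4 and 2.5). The principal result, Theorem 2.6, follows because an isolated peak makes $P$ itself large.

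Let $p\ge2$, $u=2^{-p}$ and $\mathbb F=\{m2^i:m,i\in\mathbb Z,\ |m|<2^p\}$. Let $\mathrm{fl}:\mathbb R\to\mathbb F$ denote rounding to nearest with ties to even. We use three standard properties.

- **(F1)** $|\mathrm{fl}(z)-z|\le u\min(|z|,|\mathrm{fl}(z)|)$.
- **(F2)** The elements of $\mathbb F$ in $[1/2,1]$ are the multiples of $u$ there. Every element of $\mathbb F$ of modulus at least $1/2$ lies in $u\mathbb Z$, and $\mathrm{fl}(u\mathbb Z)\subset u\mathbb Z$.
- **(F3)** If $z,z'$ lie in the same binade $\pm[2^i,2^{i+1})$ and $z'-z\ge\Delta$ with $\Delta\in2^{i+2}u\mathbb Z$, then $\mathrm{fl}(z')-\mathrm{fl}(z)\ge\Delta$.

Property (F3) holds because rounding to a uniform grid with ties to even is monotone and commutes with translation by twice the spacing.

Let $a_0,\dots,a_N\in\mathbb F$, and put $a_i=0$ for all other integers $i$. For $x\in\mathbb F$, Horner's rule computes

$$s_{N+1}(x)=0,\qquad s_j(x)=\mathrm{fl}\bigl(\mathrm{fl}(x\,s_{j+1}(x))+a_j\bigr),\qquad H(x)=s_0(x).$$

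Fix $1/2\le r<r_1<r_2<r_3<1$. Let $X=\mathbb F\cap[r,1]$, and define

$$B=\max_{x\in X}|H(x)|+\max_{x,\,x+u\in X}\frac{|H(x+u)-H(x)|}{u},\qquad \mu=\max_k|a_k|r^k.$$

Thus $B$ is the Lipschitz norm of the computed function on $X$. Until the end of the proof of Theorem 2.6 we assume that

$$(N+1)u\le\vartheta,\qquad B<\vartheta\mu, \tag{3}$$

where $\vartheta\le1/12$. Our aim is a contradiction for small $\vartheta$. Constants may depend on $r$, but never on $p$, $N$ or the coefficients.

For integers $j$, define

$$Q_j(x)=\sum_{i<j}a_ix^i,\qquad S_j(x)=\sum_{l\le j}|Q_l(x)|,\qquad g_j(x)=-x^{-j}Q_j(x).$$

The value $g_j(x)$ is the state from which the remaining $j$ steps would return zero in exact arithmetic. Direct calculation gives

$$g_j=a_j+xg_{j+1},\qquad x^{j+1}g_j'=\sum_{l\le j}Q_l. \tag{4}$$

Since $xQ_l'=lQ_l-\sum_{i\le l}Q_i$, we have $\sum_{l\le j}|Q_l'|\le4jS_j$ on $[1/2,1]$ for $j\ge0$. Hence, on that interval,

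$$S_j(x)\le e^{4j|x-y|}S_j(y),\qquad |g_j''(x)|\le12(j+1)x^{-j}S_j(x). \tag{5}$$

The first lemma is a form of the usual running error bound [9, §5.1].

**Lemma 2.1.** *For $x\in X$ and $0\le j\le N+1$,*

$$|H(x)-Q_j(x)-x^js_j(x)|\le3u\bigl(S_j(x)+(j+1)B\bigr).$$

**Proof.** Put $E_l=H-Q_l-x^ls_l=\sum_{0\le i<l}x^i(s_i-a_i-xs_{i+1})$. By (F1), $|s_i-a_i-xs_{i+1}|\le u(|s_i|+x|s_{i+1}|)$. With $E=\max_{0\le l\le j}|E_l|$, it follows that

$$E\le2u\sum_{i=0}^jx^i|s_i|\le2u\bigl(S_j+(j+1)B+(j+1)E\bigr).$$

Finally, $2u(j+1)\le4\vartheta\le1/3$. ∎

### 2.1 When is it impossible for rounding errors to cancel?

We write $\langle t\rangle$ for the distance from $t$ to the nearest integer. The following lemma is the only place where the discrete structure of $\mathbb F$ is used to bound errors from below.

**Lemma 2.2.** *Let $A\ge1$ be a power of two and $L\ge1$ an integer. There is a finite set $\mathcal R(A,L)$ of nonzero integer polynomials of degree at most $L$ with the following property. If $\eta>0$ and $\vartheta$ is sufficiently small in terms of $A,L,\eta$, then no index $k$, real number $y\in[r,r_3]$ and power of two $M$ satisfy all of:*

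- *(i) $|a_k|\ge M$;*
- *(ii) $S_k(y)+(k+1)\mu\le AMy^k$;*
- *(iii) $S_{k-L}(y)\le My^k/100$;*
- *(iv) $\bigl\langle(4AM)^{-1}\sum_{l=0}^Lh_lg_{k-l}'(y)\bigr\rangle\ge\eta$ for every $\sum_lh_lz^l\in\mathcal R(A,L)$.*

**Proof.** Fix a power of two $\kappa\le2^{-L}/(100L)$. By the Weierstrass theorem, there is a real trigonometric polynomial $\chi$ on $(\mathbb R/\mathbb Z)^{L+1}$ that has mean 1 and is nonpositive outside the cube $\max_l\langle\theta_l\rangle\le\kappa/(4A)$. Let $\mathcal R(A,L)$ consist of $1,z,\dots,z^L$ and the polynomials whose coefficient vectors are the nonzero frequencies of $\chi$.

Suppose that (i)–(iv) hold. Scaling the coefficients by a power of two, we may take $M=1$. By (i), $k\le N$. By (iv), $|g_j'(y)|\ge4A\eta$ for $k-L\le j\le k$, and in particular $k-L\ge1$. In this proof, "bounded" means bounded in terms of $A,L,\eta$, and $o(1)$ refers to $\vartheta\to0$.

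*Step 1: choice of a stride.* Let $\alpha=(g_{k-l}'(y)/(4A))_{l=0}^L$. By (iv) and the formula for a geometric sum, for any $\theta$ the sum of $\chi(n\alpha+\theta)$ over $W$ consecutive integers $n$ is at least $W-\sum_{h\ne0}|\hat\chi(h)|/(2\eta)$. This is positive for some bounded $W$. We can therefore find a bounded integer $n>4/\eta$ and numbers

$$\Delta_j=(ng_j'(y)+\tau_j)u\in4Au\mathbb Z\qquad(k-L\le j\le k)$$

such that

$$\Bigl|\tau_{k-l}-\frac{y^l}{2}\Bigl(1-\frac l{2L}\Bigr)\Bigr|\le\kappa\qquad(0\le l\le L).$$

The choice of $\kappa$ gives

$$\tau_k\le0.6,\qquad y\tau_{j+1}-\tau_j\ge5\kappa,\qquad \tau_{k-L}-2\kappa\ge0.2y^L. \tag{6}$$

*Step 2: local behavior of the states.* Let $x_0$ be the least element of $X$ with $x_0\ge y$, and put $x_t=x_0+tnu$. We use a bounded number of these points, so they lie in $X$ when $\vartheta$ is small.

For $k-L\le j\le k$, conditions (ii), (3) and (4) give

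$$|g_j(y)|\le y^{-j}S_j(y)\le A,\qquad |g_j'(y)|\le2A,\qquad (j+1)By^{-j}=o(1).$$

Consequently $x^{-j}H(x)$ is $o(1)$ at our points and varies among them by $o(u)$. Lemma 2.1 and (5) now show that, for any two of the points $x,x'$, we have $s_j(x)=g_j(y)+o(1)$ and

$$|s_j(x')-s_j(x)-(x'-x)g_j'(y)|\le\bigl(6y^{-j}S_j(y)+o(1)\bigr)u\le7Au. \tag{7}$$

*Step 3: avoiding changes of exponent.* For $k-L\le j<k$, the quantities that get rounded are $xs_{j+1}(x)$ and $\mathrm{fl}(xs_{j+1}(x))+a_j$. They lie in $(-2A,2A)$, and are within $4Au$ of $s_j(x)-a_j$ and $s_j(x)$, respectively. From $x_t$ to $x_{t+1}$, each therefore changes by $nug_j'(y)$, with an error of at most $15Au$. Since $n|g_j'(y)|>16A$, each is monotone in $t$.

Divide $(-2A,2A)$ into a bounded number of cells: the interval $(-\kappa,\kappa)$ and the binades outside it. By monotonicity, our $2L$ quantities change cell only a bounded number of times. Within a bounded range of $t$, there are thus $20A$ consecutive strides during which none of them changes cell.

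*Step 4: comparison of two evaluations.* Let $(x,x')=(x_t,x_{t+1})$ be one of these strides. We claim that

$$s_k(x')-s_k(x)<\Delta_k. \tag{8}$$

Suppose otherwise. We show by downward induction that $s_j(x')-s_j(x)\ge\Delta_j-2\kappa u$ for $k-L\le j\le k$. If this holds for $j+1$, then the identity $g_j'=g_{j+1}+xg_{j+1}'$ and (6) give

$$\begin{aligned}x's_{j+1}(x')-xs_{j+1}(x)&\ge x'\Delta_{j+1}-2\kappa u+nu\,s_{j+1}(x)\\&=\bigl(ng_j'(y)+y\tau_{j+1}-2\kappa+o(1)\bigr)u\ \ge\ \Delta_j+2\kappa u.\end{aligned}$$

The difference of the rounded products is then at least $\Delta_j$, by (F1) in the central cell and by (F3) in a binade. For the same reasons, after adding $a_j$ and rounding again, the difference is at least $\Delta_j-2\kappa u$. This completes the induction.

At $j=k-L$, the left side of (7) is consequently at least $0.2y^Lu$. By (iii), it is at most $(0.06y^L+o(1))u$. This contradiction proves (8).

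*Step 5: conclusion.* The state $s_k(x)$ always lies in $u\mathbb Z$. Indeed, $|a_k|\ge1$, so either both summands $\mathrm{fl}(xs_{k+1})$ and $a_k$ have modulus at least $1/2$, or their sum does. In both cases (F2) applies. Hence (8) improves to

$$s_k(x')-s_k(x)\le\Delta_k-u\le nug_k'(y)-0.4u.$$

Summing over the $20A$ strides gives a deviation of at least $8Au$, contrary to (7). ∎

**Remark 2.1.** Condition (iv) fails along a long geometric run of coefficients such as $a_j=2^j$, where $g_{j+1}\approx2g_j$. This is the situation in the example of Section 1. The rest of the section shows that no coefficient sequence satisfying (3) can exploit such relations everywhere.

### 2.2 Peaks of the coefficient sequence

We need a lower bound for a sum whose terms decay on both sides of a central term. For $0<\delta\le1$, put

$$K(\delta)=256\delta^{-2},\qquad\psi(\delta)=K(\delta)^{-\exp(\pi^2/\delta)}.$$

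**Lemma 2.3.** *Let $y>0$, and let $\Phi(x)=\sum b_nx^n$ be a real Laurent polynomial with $b_0=1$. Suppose that $|b_n|y^n\le16$ for $n\le0$ and $|b_n|(ye^{2\delta})^n\le16$ for $n\ge0$. Put $I=[ye^{\delta/2},ye^{3\delta/2}]$. Then $\max_I|\Phi|\ge\psi(\delta)$. Moreover, for $x\in I$,*

$$\sum_n(1+|n|)|b_n|x^n\le K(\delta),\qquad\sum_{l\in\mathbb Z}\Bigl|\sum_{n<l}b_nx^n-\mathbf 1_{l>0}\Phi(x)\Bigr|\le K(\delta). \tag{9}$$

**Proof.** On $I$ we have $|b_n|x^n\le16e^{-\delta|n|/2}$, which gives the first inequality in (9). The second follows because the $n$th term occurs $|n|$ times.

The function $f(w)=\Phi(ye^{\delta+w})$ is bounded by $K=K(\delta)$ for $|\operatorname{Re}w|\le\delta/2$. Its mean over $[-\pi i,\pi i]$ is 1, so by symmetry $|f(it)|\ge1$ for some $t\in[0,\pi]$. Put $m=\max_I|\Phi|$. The inequality

$$\log\frac{|f(w)|}{K}\le\log\frac mK\cdot\cos\Bigl(\frac{\pi\operatorname{Re}w}{\delta}\Bigr)e^{-\pi\operatorname{Im}w/\delta}$$

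holds on the boundary of the upper half-strip. The difference of the two sides is subharmonic and bounded above, so the inequality also holds inside. Taking $w=it$ gives $-\log K\le e^{-\pi^2/\delta}\log(m/K)$, whence $m\ge\psi(\delta)$. ∎

We now fix constants, in the following order. Here $\|R\|_1$ is the sum of the moduli of the coefficients of $R$.

1. Put $q=r_1/r_2$. Choose a power of two $A_1\ge4/(1-q)^2$ and an integer $L_1$ with $A_1q^{L_1}\le1/100$. Let $\mathcal R_1=\mathcal R(A_1,L_1)$.

2. Choose a nondegenerate closed interval $J_1\subset(r,r_1)$ that contains the modulus of no zero of any $R\in\mathcal R_1$. Expand $1/R(z)=\sum_{n\in\mathbb Z}\gamma_nz^n$ on the corresponding annulus. Choose an integer $T\ge1$ such that
$$16\|R\|_1\sum_{|n|>T}|\gamma_n|y^n\le\tfrac12\qquad(R\in\mathcal R_1,\ y\in J_1). \tag{10}$$
Choose an integer $T'>T$ with $16(y/r_1)^{T'-T}<1$ on $J_1$.

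3. Put $\Gamma_L=3\sum_{d>L}(d-L)8^{(T'-d)/T}$. Choose a power of two $A_2\ge2+2\Gamma_0$ and an integer $L_2\ge1$ with $\Gamma_{L_2}\le1/400$. Let $\mathcal R_2=\mathcal R(A_2,L_2)$.

4. Choose $J=[y_0,y_1]\subset J_1$ with $1<(y_1/y_0)^T\le2$, containing no zero of any $R\in\mathcal R_2$.

**Definition 2.1.** An index $j$ is a *peak at* $y\in J$ if

$$|a_j|y^j\ge\mu,\qquad|a_j|y^j\ge|a_i|y^i\ \ (i<j),\qquad|a_{j+n}|y_0^n\le8|a_j|\ \ (1\le n\le T).$$

A peak at $y$ is also a peak at every larger point of $J$. It satisfies

$$|a_i|y^i\le16|a_j|y^j\qquad(i\le j+T). \tag{11}$$

The next lemma rests on the fact that every linear recurrence given by $\mathcal R_1$ breaks down near a peak.

**Lemma 2.4.** *Let $D_0\ge T'$ be an integer, and let $\vartheta$ be sufficiently small in terms of $D_0$. If $j$ is a peak at $y\in J$, then $|a_{j+n}|y^n\le16|a_j|$ for $0\le n\le D_0$, and $|a_{j+n}|y^n<|a_j|$ for $T'\le n\le D_0$.*

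**Proof.** Let $G=\max_{i\le j+T}|a_i|r_1^i$. By the definition of a peak and (11),

$$\mu\le G\le16|a_j|r_1^j(r_1/y)^T. \tag{12}$$

It suffices to prove that $|a_k|r_1^k<G$ for $j+T<k\le j+D_0$. Indeed, this gives $|a_{j+n}|y^n\le16|a_j|(y/r_1)^{n-T}$ for $T<n\le D_0$.

Suppose that $k$ is the first index at which the inequality fails. Choose a power of two $M$ with $M\le Gr_1^{-k}<2M$. Then $|a_k|\ge M$, $\mu\le2Mr_1^k$, and $|a_{k-i}|\le2Mr_1^i$ for all $i\ge1$. For $x\in[r_2,r_3]$ and $l\ge0$, summing geometric series gives

$$S_{k-l}(x)\le\frac{2Mx^kq^l}{(1-q)^2},\qquad(k+1)\mu\le\frac{2Mx^k}{(1-q)^2}.$$

Conditions (i)–(iii) of Lemma 2.2 thus hold at every such $x$, with $A_1$ and $L_1$.

To obtain (iv), let $R=\sum h_lz^l\in\mathcal R_1$ and write $RP=\sum c_iz^i$. Then

$$\Psi_R(z):=\frac1M\sum_lh_lg_{k-l}(z)=-\sum_{i\ge1}\frac{c_{k-i}}Mz^{-i},\qquad\frac{|c_{k-i}|}{M}\le2\|R\|_1r_1^i.$$

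Let $\tilde c_i$ be the coefficients of $RQ_{j+T+1}$. They equal $c_i$ for $i\le j+T$, and (11) gives $|\tilde c_i|y^i\le16\|R\|_1|a_j|y^j$ for all $i$. Since $a_j=\sum_n\gamma_n\tilde c_{j-n}$, inequality (10) yields

$$\sum_{|n|\le T}|\gamma_n|\,|c_{j-n}|\ge|a_j|/2.$$

By (12), $|a_j|/M$ is bounded below in terms of $D_0$. Hence so is $\max_{1\le i\le D_0+T}|c_{k-i}|/M$.

These upper and lower bounds on the coefficients confine $\Psi_R$ to a compact family of analytic functions on $|z|>r_1$ that depends only on $r$ and $D_0$. Every member vanishes at infinity and is not identically zero, so its derivative is nonconstant. The quantity

$$\max_{x\in[r_2,r_3]}\ \min_{R\in\mathcal R_1}\bigl\langle\Psi_R'(x)/(4A_1)\bigr\rangle$$

is therefore positive for every tuple $(\Psi_R)$ from these families. It is continuous in the tuple, so it is at least some $\eta(D_0)>0$. Thus (iv) holds at some $x$, contradicting Lemma 2.2. ∎

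In Lemma 2.4, the required size of $\vartheta$ depends on the length of the gap. We remove this dependence by an induction on scales. Put $\delta_0=\frac19\log(y_1/y_0)$, and define

$$\delta_m=2^{-m}\delta_0,\qquad Y_0=y_1,\quad Y_{m+1}=Y_me^{-2\delta_m},\qquad D_{-1}=0,\quad D_{m+1}=\lfloor\exp(D_m^{1/4})\rfloor\quad(m\ge0).$$

Then $Y_m>y_0e^{5\delta_0}$ for all $m$. For large $D_0$ we have $\log\log D_m\ge3^m\log\log D_0$, whereas $\log\log(K(\delta_m)/\psi(\delta_m))=O(2^m)$. Hence, for large $D_0$ and all $m\ge0$,

$$K(\delta_m)\le D_m^{1/8},\qquad\psi(\delta_m)\ge2D_m^{-1/8},\qquad c_*:=\inf_{m\ge0}\frac{(1+D_{m-1})\psi(\delta_m)}{K(\delta_m)}>0. \tag{13}$$

**Lemma 2.5.** *If $D_0$ is sufficiently large, and $\vartheta$ is then sufficiently small, the following holds for every $m\ge0$. If $j\ge D_{m-1}$ is a peak at $y\in[y_0,Y_m]$, then $|a_{j+n}|y^n<|a_j|$ for $T'\le n\le D_m$.*

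**Proof.** The case $m=0$ is Lemma 2.4. Assume the assertion for $m$, and write $D=D_m$, $D'=D_{m+1}$ and $\delta=\delta_m$. In this proof $o(1)$ refers to $D_0\to\infty$, uniformly in everything else.

Suppose that the assertion for $m+1$ fails for a peak $j\ge D$ at $y\le Y_{m+1}$. Put

$$b_i=a_{j+i}/a_j,\qquad t_i(x)=|b_i|x^i,\qquad\Phi(x)=\sum_{i\le D}b_ix^i.$$

Then $t_i(y)\ge1$ for some $i\in(D,D']$. The index $j$ is also a peak at $ye^{2\delta}\le Y_m$. By Lemma 2.4 and the induction hypothesis, Lemma 2.3 applies to $\Phi$ on $I=[ye^{\delta/2},ye^{3\delta/2}]$.

By (9) and (13), both $|\Phi|$ and $|x\Phi'|$ are at most $D^{1/8}$ on $I$. Hence $I$ has a subinterval $I'=[\xi,\xi\exp(D^{-1/4})]$ on which $|\Phi|\ge D^{-1/8}$.

*Step 1: a radius at which the terms rise quickly.* For $x\ge\xi$, let $n(x)$ be the least $i>D$ with $t_i(x)\ge i^{-3}$. It is nonincreasing in $x$ and at most $D'$. Starting from $x_0=\xi$, set

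$$n_l=n(x_l),\qquad x_{l+1}=x_l\,n_l^{6/n_l},$$

so that $t_{n_l}(x_{l+1})\ge n_l^3$. Stop at the first $l$ with $n_l-n_{l+1}\le D$. The numbers $n_0,\dots,n_l$ exceed $D$ and are more than $D$ apart. Therefore

$$\log\frac{x_{l+1}}\xi\le\frac{6\log D'\,(1+\log D')}{D}\le12D^{-1/2}.$$

Put $x=x_{l+1}$, $\nu=n_{l+1}$ and $\phi=\Phi(x)$. For large $D_0$, the interval $[x,x\exp(D^{-1/2})]$ lies in $I'$. In particular, $D^{-1/8}\le|\phi|\le D^{1/8}$.

Let $n$ be the least integer exceeding $D$ with $t_n(x)\ge800n|\phi|$, and put $G=800n|\phi|$. Since $i^{-3}\le800i|\phi|\le i^3$ for $i>D$, we have $\nu\le n\le n_l\le\nu+D$. Also $t_i(x)<G$ for $D<i<n$.

*Step 2: the rise is geometric.* We claim that

$$t_i(x)\le G\cdot8^{(T'-(n-i))/T}\qquad(\nu\le i<n). \tag{14}$$

If this range is nonempty, let $i$ maximize $t_i(x)8^{-i/T}$ in it. It suffices to show that $n-i<T'$, so suppose that $n-i\ge T'$. Then $t_{i+l}(x)\le8t_i(x)$ for $1\le l\le T$, and $t_l(x)\le t_i(x)$ for $\nu\le l\le i$.

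Let $x'=x(16\nu^3)^{1/\nu}$, which lies in $I$. Then $t_i(x')\ge t_l(x')$ for $\nu\le l\le i$, and $t_\nu(x')\ge16$. For $l\le D$ we have $t_l(x')\le16$. For $D<l<\nu$, since $(\log l)/l$ is decreasing,

$$t_l(x')\le l^{-3}(16\nu^3)^{l/\nu}\le16.$$

Thus $j+i$ is a peak at $x'\le Y_m$. As $T'\le n-i\le D$, the induction hypothesis gives $t_n(x')<t_i(x')$. It follows that $t_n(x)<t_i(x)<G$, contrary to the choice of $n$. This proves (14).

*Step 3: conditions (i)–(iii).* Let $z=xe^{w/n}$ with $0\le w\le1$, so that $z\in I$. For $l\le n$, define $\rho_l(z)$ by

$$\frac{Q_{j+l}(z)}{a_jz^j}=\mathbf 1_{l>0}\,\phi+\sum_{\nu\le i<l}b_iz^i+\rho_l(z). \tag{15}$$

There are three contributions to $\sum_{l\le n}|\rho_l(z)|$:

- Replacing the partial sums of $\Phi(z)$ by $\mathbf 1_{l>0}\Phi(z)$ contributes at most $D^{1/8}$, by (9).
- Replacing $\Phi(z)$ by $\phi$ contributes $n|\Phi(z)-\phi|\le D^{1/8}$.
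- The terms with $D<i<\nu$ contribute at most $ne\sum_{i>D}i^{-3}\le2nD^{-2}$.

Since $n>D$ and $|\phi|\ge D^{-1/8}$, we obtain

$$\sum_{l\le n}|\rho_l(z)|=o(n|\phi|). \tag{16}$$

Put $k=j+n$, and choose a power of two $M$ with $M\le G|a_j|x^{-n}<2M$. Then $|a_k|\ge M$. By (14)–(16), for every $L\ge0$,

$$S_{k-L}(z)\le|a_j|z^j\bigl(2n|\phi|+\Gamma_LG\bigr)\le2Mz^k\bigl(\tfrac1{400}+\Gamma_L\bigr).$$

Moreover, $j\ge D$, and $\delta\ge D^{-1/16}$ by (13). Hence, for large $D_0$,

$$Mz^k\ge\tfrac12G|a_j|x^j\ge400nD^{-1/8}e^{\delta j/2}\mu\ge(k+1)\mu.$$

Conditions (i)–(iii) of Lemma 2.2 therefore hold at every such $z$, with $A_2$ and $L_2$.

*Step 4: condition (iv).* For $0\le l\le L_2$, formulas (4), (15) and (16) give

$$g_{k-l}'(z)=a_jn\phi\,z^{l-n-1}(1+o(1))+a_j\sum_{\nu\le i<n-l}(n-l-i)b_iz^{i+l-n-1}.$$

By (14), the last term changes by $O(M/n)$ when $z$ is replaced by $x$. Put $\lambda=a_jn\phi\,x^{-n-1}/M$, so that $1/800\le|\lambda|\le1/200$. For $R=\sum h_lz^l\in\mathcal R_2$, we obtain

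$$\frac1{4A_2M}\sum_lh_lg_{k-l}'(z)=\beta_R+\lambda_Re^{-w}+o(1),\qquad\lambda_R=\frac{\lambda R(x)}{4A_2},$$

where $\beta_R$ does not depend on $w$. Since $R$ has no zero in $J$, we have $|\lambda_R|\ge c_0$ for some $c_0>0$ depending only on $r$.

For $\eta<1/4$, the set of $v\in[1/e,1]$ with $\langle\beta_R+\lambda_Rv\rangle<2\eta$ has measure at most $4\eta(1+2/c_0)$. Choose $\eta$, depending only on $r$, so that these sets cannot cover $[1/e,1]$ as $R$ ranges over $\mathcal R_2$. For large $D_0$, condition (iv) then holds for some $w$, contradicting Lemma 2.2. None of the requirements on $D_0$ and $\vartheta$ depends on $m$. ∎

### 2.3 The lower bound

The principal result says that the Lipschitz norm of the *computed* function controls the coefficients. For exact evaluation and $r$ near 1 this is false by an exponential factor, as the Chebyshev polynomials show.

**Theorem 2.6.** *For each $r\in[1/2,1)$ there is $\vartheta(r)>0$ such that, for every precision $p$, every $N$ with $(N+1)u\le\vartheta(r)$, and all $a_0,\dots,a_N\in\mathbb F$,*

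$$B\ge\vartheta(r)\max_k|a_k|r^k.$$

*Consequently, (2) holds with $c=\vartheta(r)/3$ for every Lipschitz function $F:[-1,1]\to\mathbb R$.*

**Proof.** Assume (3), with $D_0$ and $\vartheta$ as in Lemma 2.5. Let $j(y)$ be the largest index maximizing $|a_i|y^i$. It is nondecreasing in $y$, and it is a peak at $y$ for each $y\in J$.

The conditions $D_{m-1}\le j(y)<D_m$, for $m\ge0$, partition $[y_0,y_0e^{5\delta_0}]$ into intervals. Since $\sum_m2\delta_m=4\delta_0$, for some $m$ the $m$th interval contains an interval $[y,ye^{2\delta_m}]$. Write $j=j(y)$, $\delta=\delta_m$, $K=K(\delta)$ and $\psi=\psi(\delta)$.

By Lemmas 2.4 and 2.5, $|a_{j+n}|(ye^{2\delta})^n\le16|a_j|$ for $0\le n\le D_m$. The largest term at radius $ye^{2\delta}$ has index in $[j,D_m)$, so this inequality holds for all $n\ge0$. Lemma 2.3 therefore applies to the whole sum $\Phi(x)=P(x)/(a_jx^j)$.

Since $D_{m-1}\le j\le N$, inequalities (3) and (13) give, for $x\in I$,

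$$uK\le\frac{\vartheta K}{1+j}\le\frac{\vartheta\psi}{c_*},\qquad\frac B{|a_j|x^j}\le\vartheta e^{-\delta j/2}\le\frac{\vartheta K}{1+j}\le\frac{\vartheta\psi}{c_*}.$$

For $\vartheta<c_*$ the interval $I$ is longer than $u$, and $|\Phi'|\le2K$ on it. Hence some $x\in X\cap I$ satisfies

$$|\Phi(x)|\ge(1-2\vartheta/c_*)\psi.$$

On the other hand, (9) gives $S_{N+1}(x)\le|a_j|x^j\bigl((N+1)|\Phi(x)|+K\bigr)$. Lemma 2.1 at index $N+1$ gives $|P(x)|\le2B+3uS_{N+1}(x)$. Together these imply

$$(1-3\vartheta)|\Phi(x)|\le5\vartheta\psi/c_*.$$

The two bounds for $|\Phi(x)|$ are incompatible when $\vartheta$ is small. This proves the first assertion. The second follows from $B\le\|F\|_{\rm Lip}+3\varepsilon/u$. ∎

## 3 Applications

Theorem 2.6 reduces questions about computed values to classical questions about analytic functions. Throughout this section, $\varepsilon'=\varepsilon+u\|F\|_{\rm Lip}$. We use the standard upper bound [9, §5.1]

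$$|H(x)-P(x)|\le2u\sum_k(2k+1)|a_k||x|^k\qquad\bigl(x\in\mathbb F,\ (N+1)u\le\tfrac14\bigr). \tag{17}$$

### 3.1 The rate $1+\sqrt2$

Let $\rho_*=1+\sqrt2$. The bounds in [12] allow an extra error of order $u\rho_*^N$ for a function of unit size. For the Chebyshev polynomial $T_N$, no choice of coefficients lowers this rate.

**Theorem 3.1.** *For each $1<\rho<\rho_*$ there is $c>0$ with the following property. If $p$ is sufficiently large, $N\ge1$ and $u\rho_*^N\le1$, then for $F=T_N$ and all $a_0,\dots,a_N\in\mathbb F$,*

$$\varepsilon\ge u\,(c\rho^N-N^2-1).$$

**Proof.** We have $\|T_N\|_{\rm Lip}=N^2+1$, and we may assume that $\varepsilon'\le1/6$. By (17) and $|P'|\le N\|a\|_1$,

$$\|P-T_N\|_{L^\infty([-1,1])}\le\varepsilon'+7Nu\|a\|_1.$$

By Bernstein's inequality, $|P(i)-T_N(i)|$ is at most $\rho_*^N$ times this quantity. Since $|T_N(i)|\ge\rho_*^N/3$ and $|P(i)|\le\|a\|_1$, it follows that $(1+7N)\|a\|_1\ge\rho_*^N/6$. Now apply (2) with $r>\rho/\rho_*$. ∎

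**Remark 3.1.** This loss is caused by evaluation, and does not follow from the need to store the coefficients in $\mathbb F$. Let $\rho_0=(1+\sqrt5)/2$, and suppose that $4(N+1)u\rho_0^N\le1$. Then every real polynomial of degree $N$ bounded by 1 on $[-1,1]$ is within $4(N+1)u\rho_0^N$ of a polynomial of degree at most $N$ with coefficients in $\mathbb F$.

To see this, for $k=N,\dots,0$, round the current coefficient of $x^k$ by adding a multiple of the monic Chebyshev polynomial of degree $k$. As long as the current polynomial is bounded by 2 on $[-1,1]$, it is bounded by $2\rho_0^N$ on $|z|=1/2$, so that coefficient is at most $2^{k+1}\rho_0^N$. Each correction therefore has norm at most $4u\rho_0^N$, which also preserves the bound 2. The idea of compensating for rounded coefficients comes from the lattice methods of [3].

### 3.2 Which functions can be evaluated accurately?

Let $\mathcal E_p(F)$ be the infimum of $\varepsilon$ over all degrees $N<2^p/p$ and all coefficients in $\mathbb F$. These degrees extend far beyond the threshold $N\approx0.79p$ of [12].

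**Lemma 3.2.** *For each $s\in(0,1)$ there is $C$ such that, for large $p$, every Lipschitz $F$ and every coefficient vector with $N<2^p/p$ satisfy*

$$\max_{|z|\le s}|P(z)|\le C\varepsilon'/u,\qquad\max_{x\in[-s,s]}|P(x)-F(x)|\le C\varepsilon'.$$

**Proof.** Apply (2) with $r>s$ to get $|a_k|\le Cr^{-k}\varepsilon'/u$. This bounds both $P$ and $P'$ by a constant times $\varepsilon'/u$ on $|z|\le s$. By (17), the second inequality holds at the floating-point numbers in $[-s,s]$. Every point of that interval is within $u$ of one of them. ∎

For $|z|<1$, put $\omega(z)=\frac4\pi|\operatorname{Im}\operatorname{artanh}z|$. This is the harmonic measure of the semicircle in each half-disk. The two-constants theorem [10, §4.3] says that a polynomial $f$ bounded by $m$ on $[-s,s]$ and by $m/u$ on $|z|\le s$ satisfies

$$|f(z)|\le m\,u^{-\omega(z/s)}\qquad(|z|<s). \tag{18}$$

We obtain a floating-point analogue of Bernstein's inverse theorem.

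**Theorem 3.3.** *Let $F:[-1,1]\to\mathbb R$ be Lipschitz, and let $0<\theta\le1$. If $\mathcal E_p(F)=O(u^\theta)$ as $p\to\infty$, then $F$ extends analytically from $(-1,1)$ to the lens $\{|z|<1:\omega(z)<\theta\}$. For $\theta=1$, this is the open unit disk.*

**Proof.** Choose polynomials $P^{(p)}$ with error $O(u^\theta)$ in precision $p$. By Lemma 3.2 and (18),

$$P^{(p+1)}(z)-P^{(p)}(z)=O\bigl(2^{-p(\theta-\omega(z/s))}\bigr).$$

The sequence thus converges locally uniformly where $|z|<s$ and $\omega(z/s)<\theta$. Its limit equals $F$ on $(-s,s)$. Now let $s\to1$. ∎

For two classical examples, the lower bounds are attained.

**Theorem 3.4.** *Let $0<b<1$, $F_b(x)=1/(1+x^2/b^2)$ and $\theta=\frac4\pi\arctan b$. As $p\to\infty$,*

$$\mathcal E_p(F_b)=u^{\theta+o(1)},\qquad\mathcal E_p(|x|)\asymp1/p.$$

**Proof.** The polynomial $(1+z^2/b^2)P(z)-1$ equals $-1$ at $z=ib$. For $b<s<1$, Lemma 3.2 and (18) therefore give $\varepsilon'\ge c\,u^{\omega(ib/s)}$. As $\omega(ib/s)<1$, the term $u\|F_b\|_{\rm Lip}$ is negligible. Letting $s\to1$ proves the lower bound for $F_b$.

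For the upper bound, put $\sigma=1+1/p$ and $\lambda=\frac4\pi\log(1/u)$, and define

$$f(z)=\frac{\cos(\lambda\operatorname{artanh}(z/\sigma))}{\cosh(\lambda\arctan(b/\sigma))}.$$

Then $f(\pm ib)=1$, $f=O(u^\theta)$ on $[-1,1]$, and $f=O(u^{\theta-1})$ on $|z|<\sigma$. The function $(1-f)F_b$ is thus analytic in that disk, with real Taylor coefficients of size $O(u^{\theta-1}\sigma^{-k})$. Truncate its Taylor series at degree $p^2$ and round the coefficients. Since $\sigma^{-p^2}\le u$, inequality (17) shows that the total error is $O(p^2u^\theta)$.

For $|x|$, we use Bernstein's theorem that the best error in degree $n$ on $[-1,1]$ is of order $1/n$ [13, Ch. 25]. The best approximation of degree $\lfloor p/2\rfloor$ has $\|a\|_2=O(\rho_*^{p/2})$ by [12, Lemma 2.3]. Rounding and evaluating it add an exponentially small error, so $\mathcal E_p(|x|)=O(1/p)$.

Conversely, suppose that $\varepsilon\le1$, and apply Lemma 3.2 with $s=1/2$. By Cauchy's estimates, truncating $P$ at degree $2p$ changes it by $O(u)$ on $[-1/4,1/4]$. The truncation approximates $|x|$ there with error $O(\varepsilon+u)$. Bernstein's theorem, rescaled, gives $\varepsilon\ge c/p$ for large $p$. ∎

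**Remark 3.2.** At the threshold $\rho_*^N\approx1/u$, Chebyshev interpolation of $F_b$ has error $u^{\operatorname{arsinh}b/\operatorname{arsinh}1+o(1)}$. For Runge's function, where $b=1/5$, this is asymptotically 22.5% of the working digits. Theorem 3.4 shows that higher degrees raise the fraction to 25.1%, and that no coefficients of degree below $2^p/p$ raise it further.

## 4 Discussion

Most of the literature on Horner's rule concerns upper bounds. These include the classical estimates in [9], their refinement in [11], criteria for faithful evaluation [2], and bounds under stochastic rounding [7]. Arzelier, Bréhard, Hubrecht and Joldes [1] optimize polynomials for approximation error together with a bound on evaluation error. Demmel, Dumitriu and Holtz [5] prove impossibility results for polynomial evaluation, in a model where rounding errors are arbitrary small perturbations. We know of no earlier lower bound for the actual round-to-nearest computation that is uniform in the coefficients, the degree and the precision.

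Several ideas in the proof have older sources. Equidistribution has been used to study quantization errors in linear systems [6] and the distribution of function values between floating-point numbers [4]. The use of maximal terms, and the selection of a good radius by summable increments, come from the Wiman–Valiron method [8]. The role of harmonic measure in the loss of digits is familiar from analytic continuation [14], and the complex analysis in Section 3 is classical. What is added here is the comparison argument of Lemma 2.2, which involves only a bounded number of Horner steps, and the proof that integer relations among the coefficients cannot evade it.

The result has limits. The constant $\vartheta(r)$ comes partly from compactness, and we have not estimated it as $r\to1$. In particular, we do not know whether (2) holds at $r=1$ with a loss that is polynomial in $N$. Step 5 of Lemma 2.2 uses the separate rounding of the product, so fused multiply-add is not covered. Neither are compensated evaluation, Estrin's scheme, or complex arithmetic.

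Within these limits, the results support the recommendation in [12] to subdivide the domain. If a Lipschitz function has no analytic extension to the unit disk, then a single expansion of degree below $2^p/p$, evaluated by Horner's rule, cannot achieve error $O(u)$ as $p\to\infty$, however its coefficients are chosen.

## References

[1] Arzelier, D., Bréhard, F., Hubrecht, T., Joldes, M.: An Exchange Algorithm for Optimizing both Approximation and Finite-Precision Evaluation Errors in Polynomial Approximations. Preprint hal-04709615 (2024)

[2] Boldo, S., Daumas, M.: A Simple Test Qualifying the Accuracy of Horner's Rule for Polynomials. Numer. Algorithms **37**, 45–60 (2004)

[3] Brisebarre, N., Chevillard, S.: Efficient Polynomial $L^\infty$-Approximations. Proc. 18th IEEE Symposium on Computer Arithmetic, 169–176 (2007)

[4] Brisebarre, N., Hanrot, G., Robert, O.: Exponential Sums and Correctly-Rounded Functions. IEEE Trans. Comput. **66**(12), 2044–2057 (2017)

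[5] Demmel, J., Dumitriu, I., Holtz, O.: Toward Accurate Polynomial Evaluation in Rounded Arithmetic. arXiv:math/0508350 (2005)

[6] Diamond, P., Vladimirov, I.: Asymptotic Independence and Uniform Distribution of Quantization Errors for Spatially Discretized Dynamical Systems. Int. J. Bifurcation Chaos **8**(7), 1479–1490 (1998)

[7] El Arar, E.-M., Fasi, M., Filip, S.-I., Mikaitis, M.: Probabilistic Error Analysis of Limited-Precision Stochastic Rounding: Horner's Algorithm and Pairwise Summation. arXiv:2603.24161 (2026)

[8] Hayman, W. K.: The Local Growth of Power Series: A Survey of the Wiman–Valiron Method. Canad. Math. Bull. **17**(3), 317–358 (1974)

[9] Higham, N. J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM (2002)

[10] Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)

[11] Rump, S. M., Bünger, F., Jeannerod, C.-P.: Improved Error Bounds for Floating-Point Products and Horner's Scheme. BIT Numer. Math. **56**, 293–307 (2016)

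[12] Shen, Z., Serkh, K.: On Polynomial Interpolation in the Monomial Basis. arXiv:2212.10519, version of December 13, 2024

[13] Trefethen, L. N.: Approximation Theory and Approximation Practice. SIAM (2019)

[14] Trefethen, L. N.: Quantifying the Ill-Conditioning of Analytic Continuation. BIT Numer. Math. **60**, 901–915 (2020)
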